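\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\title{The cost of symmetry in random-projection ensemble dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-projection ensemble dimension reduction draws $L$ groups of $M$ independent projections, keeps the best in each group, and returns the leading eigenvectors of their average. We ask how much the choice of projection distribution can achieve for sparse signals. We consider isotropic Gaussian single-index models in $p$ dimensions with fixed sparsity $s$, orthonormal projections of dimension $d\le\lceil\sqrt p\rceil$, and selection by population risk. Suppose that the distribution is invariant under signed permutations of the coordinates, as orthonormalised Gaussian and Cauchy projections and their mixtures are. We prove that, for $s\ge5$ and large $p$, the worst-case error stays above a positive constant unless $L>\{p/(dM^{4/s}+\log p)\}^{3/4}$. The exponent $3/4$ is the best that holds for all $s$: for fixed $d$ and polynomially large $M\ge p^{1/3}$, a mixture of Gaussian and very sparse projections is consistent with $\lceil p^{3/4}\rceil$ groups. This polynomial cost is due to the symmetry. For polynomially large $M\ge p$, we construct a non-invariant distribution, which does not depend on the signal, whose limiting worst-case error as $p\to\infty$ is $O(L^{-1/16})$.
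\end{abstract}

\noindent\textbf{Keywords:} High-dimensional, invariance, lower bound, random projection, sparsity, sufficient dimension reduction.

\section{Introduction}

In many regression problems, a response $Y$ depends on a $p$-dimensional covariate $X$ only through a few linear combinations of its entries. Estimating these combinations directly is hard when $p$ is large, but it is easy to assess how well a given low-dimensional projection of $X$ predicts $Y$. \citet{ZC} build an estimator from many such assessments. They draw $L$ groups of $M$ projections of dimension $d$ from a distribution $Q$, select the best predictor in each group, and compute the leading eigenvectors of the average selected projection.

The distribution $Q$ is the input through which this method can exploit sparsity. In the experiments of Zhou and Cannings, Cauchy entries do better than Gaussian entries for sparse signals and worse for dense ones. This leads them to recommend an equal mixture, with $L=200$, $M=10p$ and $d=\lceil\sqrt p\rceil$. Their Theorem~1 bounds the error by an infinite-simulation term, which is left unevaluated, plus a term of order $p/\sqrt L$. It does not tell us whether any $Q$ makes the method accurate with few groups.

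In this paper, we answer that question for isotropic Gaussian single-index models whose direction has a fixed number $s$ of non-zero entries. The projections have $d\le\lceil\sqrt p\rceil$ orthonormal columns and are selected by population risk, so that sampling error plays no role. The answer depends on whether $Q$ shares the symmetry of the problem, which is invariance under permutations and sign changes of the coordinates.

For $s\ge5$, every invariant distribution needs more than $\{p/(dM^{4/s}+\log p)\}^{3/4}$ groups to be uniformly consistent (Theorem~\ref{thm:lower}). With the recommended $M$ and $d$, this is of order $p^{3/8-3/s}$. For fixed $d$ and polynomially large $M\ge p^{1/3}$, an invariant mixture succeeds with $\lceil p^{3/4}\rceil$ groups (Theorem~\ref{thm:sharp}), so the exponent is then sharp in the limit of large $s$. In contrast, for polynomially large $M\ge p$, a suitable non-invariant distribution reaches any fixed accuracy with a number of groups that does not grow with $p$ (Theorem~\ref{thm:break}). This covers the recommended $M$ and $d$, and changes nothing in the algorithm except $Q$. Finally, every distribution that succeeds for even one direction with $o\{p/(d+\log M)\}$ groups fails for another, possibly dense, direction with infinitely many groups (Proposition~\ref{prop:price}).

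Selection within groups of random projections goes back to \citet{CS}. The closest theory for sparse problems is that of \citet{GWS}, who use axis-aligned projections for sparse principal component analysis; see \citet{Zhang} for sliced inverse regression. For fixed sparsity and homogeneous signals, Corollary~4 of \citet{GWS} needs only of order $\log p$ groups. Their ensemble is used to choose a support, after which the direction is refitted from the data. Here the ensemble must supply the direction itself. Recovering a direction from comparisons of random projections is also studied in phase retrieval. \citet{MR} give a spectral method based on $O(p\log p)$ Gaussian comparisons, and \citet{Chen} obtain minimax rates, up to logarithms, from maximum-intensity indices under Haar designs. Those works fix the design and study decoders, whereas we fix the decoder and optimise over designs. \citet{AS} show that asymmetry helps in distributed estimation, but there it means that different users apply different channels. Our projections are always independent and identically distributed. We are not aware of an earlier lower bound for the spectral ensemble that holds over a class of projection distributions.

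Section~\ref{sec:setting} describes the setting. Section~\ref{sec:inv} treats invariant distributions, and Section~\ref{sec:break} gives the non-invariant construction. Section~\ref{sec:disc} discusses limitations, and the proofs are in the Appendix.

\section{Statistical setting and methodology}
\label{sec:setting}

Let $X\sim N_p(0,I)$ and $Y=g(a^TX)+\epsilon$. Here $a$ is a unit vector, $g(a^TX)$ has finite positive variance, and $\epsilon$ is centred, square-integrable and independent of $X$. Let $Q$ be a distribution on $\mathcal A_{p\times d}=\{A\in\R^{p\times d}:A^TA=I\}$.

We call $\rho=a^T\bP\bP^Ta$ the \emph{score} of $\bP\in\mathcal A_{p\times d}$. If $g_1,g_2,\ldots$ are the normalised Hermite coefficients of $g$, then
\[
\E\{Y-\E(Y\mid\bP^TX)\}^2=\mathrm{Var}(Y)-\sum_{j\ge1}g_j^2\rho^j .
\]
This is strictly decreasing in $\rho$. The population version of Algorithm~1 of \citet{ZC} is therefore as follows.
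\begin{enumerate}
\item Draw $\bP_{\ell,m}\sim Q$ independently, for $\ell\in[L]$ and $m\in[M]$.
\item Let $\bP_{\ell,*}$ have the largest score in group $\ell$, with ties resolved by the smallest index. Put $\Pi_\ell=\bP_{\ell,*}\bP_{\ell,*}^T$.
\item Return a leading unit eigenvector $\hat a$ of $\hat\Pi=L^{-1}\sum_\ell\Pi_\ell$.
\end{enumerate}
We write $\Pi^\infty(a)=\E\Pi_1$, and measure performance by
\[
\cR(a)=\E\sin\angle(\hat a,a),\qquad \cR_s=\sup\{\cR(a):\|a\|=1,\ \|a\|_0\le s\}.
\]

The original algorithm selects by the validation error of a base regression method. Suppose that this method is consistent in mean square after each projection. If the training and validation samples grow with $p,d,L,M$ fixed, then with probability tending to one it selects a score maximiser in every group. Our upper bounds hold however ties are resolved, so they apply to this large-sample limit. Our lower bounds apply to it whenever ties have probability zero, as they do for Gaussian and Cauchy projections with $d<p$.

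Orthonormality is also used in the proof of Theorem~1 of \citet{ZC}, although their algorithm only normalises each column. The two conventions agree when $d=1$. For $d>1$, our results concern their distributions after Gram--Schmidt orthonormalisation, which preserves the column space.

\section{Choice of an invariant projection distribution}
\label{sec:inv}

We call $Q$ \emph{invariant} if $O\bP\sim Q$ whenever $\bP\sim Q$ and $O$ is a signed permutation matrix. Orthonormalising a full-rank matrix of independent copies of a symmetric random variable gives an invariant distribution, whatever the tails. Mixtures of invariant distributions are invariant.

\subsection{A lower bound on the number of groups}

\begin{theorem}
\label{thm:lower}
For each $s\ge5$ there exist $\varepsilon_s>0$ and $p_s$ with the following property. Let $p\ge p_s$, $d\le\lceil\sqrt p\rceil$ and $M\ge1$. If
\begin{equation}
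\label{eq:L}
L\le\Bigl(\frac{p}{dM^{4/s}+\log p}\Bigr)^{3/4},
\end{equation}
then $\cR_s\ge\varepsilon_s$ for every invariant distribution $Q$ on $\mathcal A_{p\times d}$.
\end{theorem}

The distribution may be tuned to all of $p,s,d,L$ and $M$. For $M=10p$ and $d=\lceil\sqrt p\rceil$, the theorem rules out uniform consistency with polylogarithmically many groups as soon as $s\ge9$.

The following heuristic, for $d=1$, explains the exponent. Suppose that a group contains, with probability $q$, a vector whose squared entry at a given signal coordinate is $t$. These vectors lift the support above the rest of the spectrum only if $qt\gtrsim1/L$. They say nothing about the relative signs of the entries of $a$. That information comes from dense vectors, which create an eigengap of order only $1/p$. This gap has to exceed the bias $q^2t$ caused by two signal coordinates competing in one group. It also has to exceed the fluctuation $t\sqrt{q/L}$ of the diagonal of $\hat\Pi$. Hence
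\[
p^{-3}\gtrsim q^2t\cdot\frac{qt^2}{L}=\frac{(qt)^3}{L}\gtrsim L^{-4}.
\]
The main difficulty in the proof is to show that no invariant distribution can avoid this by placing large entries on several signal coordinates at once.

\subsection{A mixture that attains the exponent}

For $k\ge d$, let $Q_k$ be the distribution of a Haar-distributed orthonormal $d$-frame supported on a uniformly chosen set of $k$ coordinates. Thus $Q_p$ is the orthonormalised Gaussian distribution. The distribution $Q_{\lceil\sqrt p\rceil}$ has the sparsity of the very sparse projections of \citet{LHC}.

\begin{theorem}
\label{thm:sharp}
Fix $s,d,K\ge1$, and let $p^{1/3}\le M\le p^K$. Take $L=\lceil p^{3/4}\rceil$ and
\[
Q=(1-\pi)Q_p+\pi Q_{\lceil\sqrt p\rceil},\qquad \pi=\frac{p^{1/4}(\log p)^{1/3}}{M}.
\]
Then $\cR_s\to0$ as $p\to\infty$.
\end{theorem}

For fixed $d$, $s\ge5$ and $M\asymp p^K$, the best exponent of $p$ in $L$ among invariant distributions thus lies between $3/4-3K/s$ and $3/4$. A power of $M$ of order $1/s$ is needed in \eqref{eq:L}. Indeed, for $d=1$ and $Q=Q_s$, one group gives consistency when $M/p^s\to\infty$.

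\section{Breaking the symmetry}
\label{sec:break}

\begin{theorem}
\label{thm:break}
Fix $s,K\ge1$. There is a constant $C=C(s,K)$ such that the following holds for every fixed $L$ and all sequences $d\le\lceil\sqrt p\rceil$ and $p\le M\le p^K$. There are distributions $Q$ on $\mathcal A_{p\times d}$, not depending on $a$, for which
\[
\limsup_{p\to\infty}\cR_s\le CL^{-1/16}.
\]
\end{theorem}

The idea is to confine the dense vectors to one fixed subspace $\mathcal Z$, whose dimension is of order $\log p$. A bounded number of groups then suffices to learn the direction of the projection of $a$ on $\mathcal Z$. We also tilt each coordinate axis slightly towards its own projection on $\mathcal Z$. The tilted axes identify the support, and the tilt passes the information in $\mathcal Z$ back to it.

Here is the construction. Put $\eta=L^{-1/16}$. We may assume that $\eta$ is smaller than a constant depending on $s$ and $K$, since otherwise the theorem is trivial. Take $N=\lfloor p/\lfloor p^{1/5}\rfloor\rfloor$ disjoint blocks of $\lfloor p^{1/5}\rfloor$ coordinates. Let $c_1,\ldots,c_N$ be their normalised indicators, and let $\mathcal C$ be the span of these. Fix a subspace $\mathcal Z\subseteq\mathcal C^\perp$ of dimension $k=\lceil\eta^{-5}\log p\rceil$ whose orthogonal projection $Z$ satisfies
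\begin{equation}
\label{eq:JL}
\bigl|(p/k)Z_{ij}-\mathbf 1_{\{i=j\}}\bigr|\le C\eta^{5/2}\qquad(i,j\in[p]).
\end{equation}
Set $z_i=Ze_i/\|Ze_i\|$ and $x_i=(e_i+\eta z_i)/\|e_i+\eta z_i\|$. With $\delta=1/(40s^2)$, fix also an integer $h\in[p^{1/10},p^{1/5}]$ such that
\begin{equation}
\label{eq:h}
Md^i(h/N)^j\notin[p^{-\delta},p^\delta]\qquad(1\le i\le j\le s).
\end{equation}
The proof shows that $\mathcal Z$ and $h$ exist for large $p$. A draw from $Q$ is made in two steps.
\begin{enumerate}
\item With probability $\eta^4p/M$, the first column is an \emph{axis} $x_i$, with $i$ uniform on $[p]$. Otherwise it is a \emph{probe}, uniform on the unit sphere of $\mathcal Z$.
\item The other $d-1$ columns, called the \emph{padding}, have the form $h^{-1/2}\sum_{j\in J}\pm c_j$. The sets $J$ are uniformly chosen disjoint $h$-subsets of $[N]$, and the signs are independent and uniform. If the first column is $x_i$, any block containing $i$ is left out.
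\end{enumerate}
The columns are orthonormal. Condition \eqref{eq:h} ensures that many probes have the same padding score, so that the padding does not hide their differences.

Applying one random signed permutation to the whole ensemble would restore symmetry without increasing $\cR_s$, but the projections would then be dependent. Applying an independent one to each projection gives an invariant $Q$, which is subject to Theorem~\ref{thm:lower}.

Theorems~\ref{thm:sharp} and~\ref{thm:break} concern only sparse directions. Our last result shows that gains of this size cannot be combined with validity for all directions.

\begin{proposition}
\label{prop:price}
Let $p\ge2$, and let $Q$ be any distribution on $\mathcal A_{p\times d}$. Suppose that $\cR(a)\le1/2$ for some unit vector $a$, with $L$ groups of size $M$. Then there is a unit vector $b$ such that every leading unit eigenvector $v$ of $\Pi^\infty(b)$ satisfies
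\[
(v^Tb)^2\le CL(d+\log M)/p,
\]
where $C$ is universal. Moreover, if $\cR_1\le1/2$, then $LMd\ge p/2$.
\end{proposition}

By the last assertion, for fixed $d$ and $M=p$, the total number $LM$ of projections in Theorem~\ref{thm:break} has the optimal order in $p$.

\section{Discussion and extensions}
\label{sec:disc}

Our results isolate the limits imposed by the ensemble itself, and several questions remain. The bounds for invariant distributions match in exponent only for fixed $d$ and as $s$ becomes large. We have not determined the optimal dependence on a growing $d$, and our proof gives no explicit value of $\varepsilon_s$. We do not claim that the exponent $1/16$ is optimal.

We also give no finite-sample guarantee. Both constructions compare scores of order $(\log p)/p$, which may require a large sample, so they are not proposed as practical defaults. Finally, Theorem~\ref{thm:lower} concerns a single application of the algorithm. It does not cover the double application in Algorithm~3 of \citet{ZC}, or other methods that refit after screening. It does give a reason to use such methods when $Q$ is invariant.

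\begin{thebibliography}{99}
\bibitem[Acharya and Sun(2019)]{AS} Acharya, J. and Sun, Z. (2019). Communication complexity in locally private distribution estimation and heavy hitters. arXiv:1905.11888.
\bibitem[Cannings and Samworth(2017)]{CS} Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. \emph{J. Roy. Statist. Soc. B}, 79, 959--1035.
\bibitem[Chen et al.(2026)]{Chen} Chen, J., Li, H., Liu, A. and Wei, K. (2026). Direction recovery from maximum-intensity indices of random projections. arXiv:2612.10821.
\bibitem[Dasgupta and Gupta(2003)]{DG} Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22, 60--65.
\bibitem[Gataric et al.(2020)]{GWS} Gataric, M., Wang, T. and Samworth, R. J. (2020). Sparse principal component analysis via axis-aligned random projections. \emph{J. Roy. Statist. Soc. B}, 82, 329--359.
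\bibitem[Li et al.(2006)]{LHC} Li, P., Hastie, T. J. and Church, K. W. (2006). Very sparse random projections. \emph{Proc. KDD}, 287--296.
\bibitem[Mroueh and Rosasco(2013)]{MR} Mroueh, Y. and Rosasco, L. (2013). Quantization and greed are good: one bit phase retrieval, robustness and greedy refinements. Preprint.
\bibitem[Paul(2007)]{Paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 17, 1617--1642.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.
\bibitem[Yu et al.(2015)]{YWS} Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102, 315--323.
\bibitem[Zhang et al.(2023)]{Zhang} Zhang, J., Wu, R. and Chen, X. (2023). Optimal sparse sliced inverse regression via random projection. arXiv:2305.05141.
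\bibitem[Zhou and Cannings(2024)]{ZC} Zhou, W. and Cannings, T. I. (2024). Random-projection ensemble dimension reduction. arXiv:2410.04922.
\end{thebibliography}

\appendix
\section{Technical results and proofs}

Matrix norms without a subscript are operator norms, and limits are taken as $p\to\infty$. ``With high probability'' means with probability tending to one. Constants may depend on $s$, and in the upper bounds on $K$. For random $\xi>0$, we write $O_P(\xi)$ for $\xi\,O_P(1)$, and similarly for $o_P$.

Let $S$ be a set of $s$ coordinates containing the support of $a$. We identify vectors supported on $S$ with elements of $\R^s$. The \emph{$S$-block} of $\bP$ is the principal submatrix of $\bP\bP^T$ indexed by $S$. Let $B_\ell$ be the $S$-block of $\bP_{\ell,*}$, and put
\[
B_+=\sum_{\ell}B_\ell,\qquad V=\sum_\ell\|B_\ell\|^2,\qquad \mu=\|L\hat\Pi\|\ge1 .
\]
Note that $V\le\tr B_+\le s\mu$.

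We use two standard matrix inequalities. If $0\preceq A_\ell\preceq I$ are independent matrices of order at most $p$ with $\|\sum\E A_\ell\|\le m$, then the matrix Chernoff bound \citep[Theorem~1.1]{Tropp} gives
\begin{equation}
\label{eq:chernoff}
\Pb\Bigl(\Bigl\|\sum A_\ell\Bigr\|\ge x\Bigr)\le p(em/x)^x\qquad(x>0).
\end{equation}
By the Davis--Kahan theorem \citep[Theorem~2]{YWS}, the sine of the angle between leading eigenvectors of symmetric matrices $A$ and $A'$ is at most $2\|A-A'\|/\{\lambda_1(A)-\lambda_2(A)\}$.

\subsection{Two preliminary lemmas}

The first lemma is a symmetrisation bound that needs no moment assumptions.

\begin{lemma}
\label{lem:anti}
Let $\xi_1,\ldots,\xi_L$ be independent and identically distributed vectors in a Euclidean space, and let $U=\sum\|\xi_\ell\|^2$. For every $x\ge0$,
\[
\Pb\Bigl\{8\Bigl\|\sum\xi_\ell\Bigr\|^2\ge\max(U,x)\Bigr\}\ge\frac{\Pb(U\ge x)}{324}.
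\]
\end{lemma}

\begin{proof}
Generate the sample as a uniformly chosen half of $2L$ independent copies, and condition on those copies. Let $U'$ be the sum of their squared norms, and let $\zeta$ be the sum of the chosen half. Then
\[
\E\|\zeta\|^2=\frac{L}{2(2L-1)}U'+\frac{L-1}{2(2L-1)}\Bigl\|\sum_{\ell\le2L}\xi_\ell\Bigr\|^2\ge\frac{U'}4 .
\]
The half can be chosen by pairing the copies at random and tossing a coin for each pair. Given the pairing, $\zeta-\E\zeta$ is a Rademacher sum whose coefficients have squared norms summing to at most $U'/2$. So $\E\|\zeta-\E\zeta\|^4\le3(U'/2)^2$, and
\[
(\E\|\zeta\|^4)^{1/4}\le\|\E\zeta\|+\sqrt{U'}\le3(\E\|\zeta\|^2)^{1/2}.
\]
By the Paley--Zygmund inequality, $8\|\zeta\|^2\ge U'$ with conditional probability at least $1/324$. Since $U'\ge U$, integrating over $\{U'\ge x\}$ proves the lemma.
\end{proof}

The next lemma reduces the problem to $s$ dimensions. It uses a Schur complement, as is usual for spiked models \citep[e.g.][]{Paul}.

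\begin{lemma}
\label{lem:reduce}
Suppose that $Q$ is invariant, $Ld=O(p^{7/8})$, and $\mu\to\infty$ in probability. Then $\|\hat a_{S^c}\|=o_P(1)$. Moreover, with high probability $\hat a_S$ is a leading eigenvector of $B_++R$, where $R$ is symmetric and
\[
\|R\|=O_P\Bigl(\frac V\mu+\frac1{\sqrt p}+\frac{Ld}{p\mu}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\bP=(\bP_{1,*},\ldots,\bP_{L,*})$. Write $F=(F_1,\ldots,F_L)$ for its rows in $S$, and $W=(W_1,\ldots,W_L)$ for its other rows. Selection depends only on the rows in $S$. Hence, given $F$, the $W_\ell$ are independent and invariant under signed permutations of their rows. As $W_\ell^TW_\ell=I-F_\ell^TF_\ell$, it follows that
\begin{equation}
\label{eq:iso}
\E(W_\ell\mid F)=0,\qquad \E(W_\ell AW_\ell^T\mid F)\preceq\frac{\tr A}{p-s}I
\end{equation}
for every $F$-measurable $A\succeq0$. By \eqref{eq:chernoff}, $\|W\|^2\le9$ with high probability. We work on this event, and assume also that $\mu\ge20$.

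The vector $y=\bP^T\hat a$ satisfies $\|y\|^2=\mu$, $Fy=\mu\hat a_S$ and $Wy=\mu\hat a_{S^c}$. Thus $\|\hat a_{S^c}\|^2\le9/\mu$. Put $\nu=\mu-1$ and $J=W^TW-I$. The matrix $\nu I-J-F^TF$ is positive semidefinite and annihilates $y$, and $\nu I-J$ is positive definite. Therefore $F(\nu I-J)^{-1}F^T$ has largest eigenvalue one, with eigenvector $\hat a_S$. We have $\nu F(\nu I-J)^{-1}F^T=B_++R$, where
\[
R=\nu^{-1}FJF^T+\nu^{-1}FJ(\nu I-J)^{-1}JF^T .
\]

Write $J=E-\Delta$. Here $\Delta$ is block diagonal with blocks $F_\ell^TF_\ell$, while $E$ has blocks $W_\ell^TW_k$ for $\ell\ne k$ and zero diagonal blocks. Then $\|F\Delta F^T\|=\|\sum B_\ell^2\|\le V$ and $\|\Delta F^T\|^2=\|\sum B_\ell^3\|\le V$. By \eqref{eq:iso}, terms belonging to different unordered pairs $\{\ell,k\}$ are conditionally uncorrelated, and
\[
\E(\|FEF^T\|_{\mathrm F}^2\mid F)\le\frac{2(\tr B_+)^2}{p-s},\qquad
\E(\|EF^T\|_{\mathrm F}^2\mid F)\le\frac{Ld\tr B_+}{p-s}.
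\]
The bound on $R$ follows from the conditional Markov inequality, together with $\tr B_+\le s\mu$ and $\|(\nu I-J)^{-1}\|\le2/\mu$.
\end{proof}

\subsection{The lower bound}

We first study a single group. Let $Q$ be invariant, $s\ge5$, $p\ge2s$ and $S=[s]$. Write $B^1,\ldots,B^M$ for the $S$-blocks in the group, $B$ for a generic one, and $B(a)$ for the one selected when the direction is $a$. Define
\[
H(a)=\max_m a^TB^ma,\qquad T_i=\max_mB^m_{ii},\qquad \Omega=T_{(2)}+\max_m\max_{i\ne j}|B^m_{ij}|,
\]
where $T_{(1)}\ge T_{(2)}$ are the two largest of $T_1,\ldots,T_s$. Let $\bar H(a)$ be the average of $H$ over all signed permutations of $a\in\R^s$. For a number $\gamma\ge(dM^{4/s}+\log p)/p$, put
\[
q(t)=\min\{1,M\Pb(B_{11}>t)\},\qquad \kappa=\gamma+\int_0^\infty q(t)^2\,dt .
\]
Note that $q$ vanishes on $[1,\infty)$. Finally, set $w=(64s^2)^{-2}$ and $u=s^{-1/2}(1,\ldots,1)^T$, and let
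\[
\cK=\{a\in\R^s:\|a\|=1,\ \min_ia_i^2\ge w\},\qquad \Gamma=\bigl(\tfrac34T_{(2)}-wT_{(1)}\bigr)_+ .
\]

The quantity $\kappa$ measures the competition between coordinates. The next lemma shows that strong competition forces $H$ to vary on $\cK$.

\begin{lemma}
\label{lem:group}
\textup{(i)} We have $\E\Omega\le C\kappa$ and $\sup_{a\in\cK}\|B(a)-\diag(T_1,\ldots,T_s)\|\le C\Omega$.

\textup{(ii)} Suppose that $\kappa/\gamma\to\infty$. Then $\E\Gamma\ge\kappa/32-o(\kappa)$, and $\E(\Gamma-x)_+\le C\int_x^\infty q^2+o(\kappa)$ uniformly in $x\ge\gamma$.

\textup{(iii)} Suppose that $\kappa/\gamma\to\infty$. Then there are non-random $b,c\in\cK$ with positive entries, and a random variable $\mathcal E\ge0$ with $\E\mathcal E=o(\kappa)$, such that
\[
2\bar H(b)+\bar H(c)-3\bar H(u)\ge\Gamma/s-\mathcal E .
\]
\end{lemma}

\begin{proof}
A rank-$d$ orthogonal projection $\Pi$ has $\sum_j\Pi_{jj}=d$ and $\sum_j\Pi_{1j}^2=\Pi_{11}$. Exchangeability of the coordinates therefore gives, for $I\subset S$ and $j\in S\setminus I$,
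\begin{equation}
\label{eq:exch}
\E(B_{jj}\mid B_{II})\le 2d/p,\qquad \E(B_{12}^2\mid B_{11})\le2B_{11}/p .
\end{equation}
At most $d/t$ diagonal entries of $\Pi$ exceed $t$, so for $I\subseteq S$ we also have
\begin{equation}
\label{eq:many}
\Pb(B_{ii}>t\text{ for all }i\in I)\le\{d/(pt)\}^{|I|}.
\end{equation}

We record two consequences of \eqref{eq:exch}. First, for $0<v\le1$,
\begin{equation}
\label{eq:pair}
\Pb(T_2>t,\ vT_1>t)\le q(t)\{q(t/v)+2\gamma/t\}.
\end{equation}
This is immediate if $q(t)=1$. Otherwise, take a union bound over pairs of distinct projections and over single projections, using \eqref{eq:exch} and Markov's inequality for the latter. Integrating over $t\ge\gamma$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:min}
\E\min(T_2,vT_1)\le\sqrt v\,\kappa+3\sqrt{\kappa\gamma}.
\end{equation}
Second, if $A\ge1$ and $M\Pb(B_{11}>\tau)\le A$, then $M\Pb\{B_{11}>\max(t,\tau)\}\le Aq(t)$ for all $t$. Hence
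\begin{equation}
\label{eq:off}
M\E\bigl(|B_{12}|\mathbf 1_{\{B_{11}>\tau\}}\bigr)\le\frac{A}{\sqrt p}\int_0^1\frac{q(t)}{\sqrt t}\,dt
\le\frac A{\sqrt p}\Bigl(\frac2{\sqrt p}+\sqrt{\kappa\log p}\Bigr)\le3A\sqrt{\kappa\gamma}.
\end{equation}

(i) Let $\tau_0=\inf\{t\ge0:M\Pb(B_{11}>t)\le1\}$. Since $q=1$ on $[0,\tau_0)$, we have $\tau_0\le\kappa$. Also $|B_{ij}|\le\tau_0$ unless $B_{ii}$ or $B_{jj}$ exceeds $\tau_0$. Thus \eqref{eq:min} and \eqref{eq:off}, with $v=A=1$, give $\E\Omega\le C\kappa$.

Now let $T_i=T_{(1)}$. Every entry of $B(a)-\diag(T_1,\ldots,T_s)$ other than the $(i,i)$ entry has modulus at most $\Omega$. Comparing the selected score with that of a projection attaining $T_i$ gives $0\le a_i^2\{T_i-B(a)_{ii}\}\le C\Omega$. Since $a_i^2\ge w$, this proves (i).

(ii) Eventually $M\ge2$, because $M=1$ implies $\int q^2\le\E B_{11}\le\gamma$. Splitting the group into two parts of size at least $M/3$ shows that
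\[
\Pb(T_1>t,\ T_2>t)\ge(1-e^{-q(t)/3})^2\ge q(t)^2/16 .
\]
So $\E T_{(2)}\ge(\kappa-\gamma)/16$. Since $\Gamma\ge\frac34T_{(2)}-\sum_{i\ne j}\min(T_j,wT_i)$, inequality \eqref{eq:min} gives $\E\Gamma\ge(3/64-1/64)\kappa-o(\kappa)$. For the second claim, use $\Gamma\le T_{(2)}$ and integrate \eqref{eq:pair}, with $v=1$, over $t\ge x$.

(iii) Let $r=\lceil s/4\rceil\ge2$ and $A=(\kappa/\gamma)^{1/4}$. We may assume that $A\ge s$. Let $\mathcal U$ be the finite set of unit vectors in $\R^s$ that have fewer than $r$ non-zero entries, all of the same modulus. Put
\[
\tau=\inf\{t\ge0:M\Pb(z^TBz>t)\le A\text{ for all }z\in\mathcal U\}.
\]
The defining inequalities hold at $t=\tau$, by right-continuity. If $\tau>0$, then some $z_*\in\mathcal U$ has $M\Pb(z_*^TBz_*\ge\tau)\ge A$. As $z_*^TBz_*\le s\max_iB_{ii}$, this forces $q=1$ on $[0,\tau/s)$. If $\tau=0$, choose $z_*\in\mathcal U$ arbitrarily. In both cases,
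\begin{equation}
\label{eq:tau}
\tau\le s\kappa,\qquad\Pb\{\bar H(z_*)<\tau\}\le Ce^{-A}.
\end{equation}

Writing $B_{(r)}$ for the $r$th largest diagonal entry of $B$, define
\[
f(B)=B_{(r)}+\sum_{z\in\mathcal U}\ \sum_{j:z_j=0}B_{jj}\mathbf 1_{\{z^TBz>\tau\}}+\sum_{i\ne j}|B_{ij}|\mathbf 1_{\{B_{ii}>\tau\}},
\]
and let $f_*=\max_mf(B^m)$. By \eqref{eq:many},
\[
\E\max_mB^m_{(r)}\le\int_0^\infty\min\bigl[1,2^sM\{d/(pt)\}^r\bigr]dt\le CdM^{1/r}/p\le C\gamma .
\]
Together with \eqref{eq:exch} and \eqref{eq:off}, this gives $\E f_*\le CA\sqrt{\kappa\gamma}=o(\kappa)$.

Put $y=T_{(1)}/s$. We claim that
\begin{equation}
\label{eq:flat}
\bar H(u)\le\max(\tau/2,y)+Cf_* .
\end{equation}
Fix $\sigma\in\{-1,1\}^s$ and a block $B$ in the group, and relabel so that $B_{11}\ge\cdots\ge B_{ss}$. If $B_{11}>\tau$, then all other entries of $B$ have modulus at most $f(B)$, so $\sigma^TB\sigma\le T_{(1)}+s^2f(B)$.

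Suppose instead that $B_{11}\le\tau$. Let $\sigma^j$ be $\sigma$ with its entries after the $j$th set to zero. Take the first $j\in[r-1]$ for which $(\sigma^j)^TB\sigma^j>j\tau$, or $j=r-1$ if there is none. In either case, $(\sigma^{j-1})^TB\sigma^{j-1}\le(j-1)\tau$, and $B_{ii}\le f(B)$ for $i>j$. By the triangle inequality,
\[
(\sigma^TB\sigma)^{1/2}\le\sqrt{(j-1)\tau}+\sqrt\tau+s\sqrt{f(B)}\le\sqrt{2j\tau}+s\sqrt{f(B)} .
\]
Since $2j\le(s-1)/2$, squaring gives
\[
\sigma^TB\sigma\le(1+1/s)2j\tau+(1+s)s^2f(B)\le s\tau/2+Cf(B).
\]
This proves \eqref{eq:flat}.

For the lower bounds, Jensen's inequality over the signs shows that $\bar H(a)$ is at least the average of $\max_ia_{\pi(i)}^2T_i$ over permutations $\pi$. In particular, $\bar H(a)\ge y$ for every unit vector $a$. Let $c$ have one entry $\sqrt{w_1}$, where $w_1=1-(s-1)w\ge3/4$, and all other entries $\sqrt w$. Averaging over the position of the large entry gives
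\[
\bar H(c)\ge\frac{w_1T_{(1)}+\max(w_1T_{(2)},wT_{(1)})+(s-2)wT_{(1)}}s\ge y+\frac\Gamma s .
\]
Let $b$ be the positive unit vector that is constant on the support of $z_*$ and equals $\sqrt w$ elsewhere. Averaging over a common sign change outside this support gives $\bar H(b)\ge\frac34\bar H(z_*)$. Hence
\[
\bar H(b)\ge\max(3\tau/4,y)-\tau\mathbf 1_{\{\bar H(z_*)<\tau\}}.
\]
Finally, $3\max(\tau/2,y)\le2\max(3\tau/4,y)+y$. So (iii) holds with $\mathcal E=Cf_*+2\tau\mathbf 1_{\{\bar H(z_*)<\tau\}}$, whose mean is $o(\kappa)$ by \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the theorem is false, there is a sequence of instances with $p\to\infty$ that satisfy \eqref{eq:L} and have $\cR_s\to0$. By \eqref{eq:L}, we may take $\gamma=L^{-4/3}$ above. We also have
\[
L\le(p/d)^{3/4},\qquad M\le(p/d)^{s/4},\qquad Ld=O(p^{7/8}).
\]
A subscript $\ell$ indicates the group. In Steps 1 and 2, $a$ is an arbitrary sequence in $\cK$, so the conclusions hold uniformly on $\cK$.

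\medskip\noindent\emph{Step 1: the leading eigenvalue diverges.} Put $\rho_\ell=H_\ell(a)$ and $\xi_\ell=\Pi_\ell a-\rho_\ell a$, so that $\|\xi_\ell\|^2=\rho_\ell(1-\rho_\ell)$. Since $\|(L\hat\Pi-\mu I)a\|\le\mu\sin\angle(\hat a,a)$, we have
\[
\sum\rho_\ell=\{1-o_P(1)\}\mu,\qquad\Bigl\|\sum\xi_\ell\Bigr\|=o_P(\mu).
\]
We have $LM(d/p)^s\to0$. So by \eqref{eq:many}, with high probability every projection has some $i\in S$ with $B_{ii}\le w/4$. On this event,
\[
1-\rho_\ell=\|a-\Pi_\ell a\|^2\ge(\sqrt w-\sqrt w/2)^2=w/4
\]
for all $\ell$, and so $\sum\|\xi_\ell\|^2\ge(w/4)\sum\rho_\ell$. Lemma~\ref{lem:anti}, with $x=0$, now shows that $\sum\rho_\ell$ exceeds any fixed constant with probability at least $1/324-o(1)$. Thus
\begin{equation}
\label{eq:lift}
L\,\E H(a)\to\infty .
\end{equation}
In particular, $L\to\infty$. Since $0\le\rho_\ell\le1$, Chebyshev's inequality gives $\mu\ge\sum\rho_\ell\to\infty$ in probability.

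\medskip\noindent\emph{Step 2: $B_+$ is close to a multiple of the identity.} Lemma~\ref{lem:reduce} applies. We have $V/\mu\le\sqrt{sV/\mu}$, $d/p\le\gamma$ and $p^{-1/2}=o(L\gamma)$. Therefore $\|R\|=o_P(\sqrt V+L\kappa)$.

With high probability, all entries of $\hat a_S$ have modulus at least $\sqrt w/2$. The off-diagonal entries of $B_+$ are bounded by $\sum\Omega_\ell=O_P(L\kappa)$. Reading the equation $(B_++R)\hat a_S=\nu\hat a_S$ row by row gives
\begin{equation}
\label{eq:scalar}
\|B_+-\nu I\|\le O_P(L\kappa)+o_P(\sqrt V).
\end{equation}
Let $B_\ell^\circ=B_\ell-s^{-1}(\tr B_\ell)I$ and $U=\sum\|B_\ell^\circ\|_{\mathrm F}^2$. The smallest diagonal entry of $B_\ell$ is at most $\Omega_\ell$, so $\|B_\ell\|\le2\|B_\ell^\circ\|_{\mathrm F}+\Omega_\ell$. Hence $\sqrt V\le2\sqrt U+O_P(L\kappa)$, and \eqref{eq:scalar} yields
\[
\Bigl\|\sum B_\ell^\circ\Bigr\|_{\mathrm F}\le O_P(L\kappa)+o_P(\sqrt U).
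\]
Apply Lemma~\ref{lem:anti} to the $B_\ell^\circ$, with $x=(AL\kappa)^2$. By the last display, the limit superior of the left-hand probability tends to zero as $A\to\infty$. Thus $U=O_P(L^2\kappa^2)$, and so
\begin{equation}
\label{eq:V}
\sqrt V=O_P(L\kappa),\qquad\|B_+-\nu I\|=O_P(L\kappa),\qquad\|R\|=o_P(L\kappa).
\end{equation}
Choose the sign of $\hat a$ so that $\hat a_S-a=o_P(1)$. Then
\begin{equation}
\label{eq:grad}
(B_+-\nu I)a=(B_+-\nu I)(a-\hat a_S)-R\hat a_S=o_P(L\kappa).
\end{equation}

\medskip\noindent\emph{Step 3: the total score is nearly constant.} Use the same $LM$ projections for all $a\in\cK$, and put
\[
G(a)=\|(I-aa^T)B_+(a)a\|/(L\kappa).
\]
By \eqref{eq:grad}, $\sup_{a\in\cK}\Pb\{G(a)>\varepsilon\}\to0$ for each $\varepsilon>0$. Lemma~\ref{lem:group}(i) gives $\sup_{a\in\cK}\|B_+(a)-B_+(u)\|\le C\sum\Omega_\ell$, so $\sup_{\cK}G=O_P(1)$ by \eqref{eq:V}. Truncating $G$ at a large constant and using Fubini's theorem, we see that its integral along any non-random great-circle arc in $\cK$ is $o_P(1)$.

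The function $\sum_\ell H_\ell$ is a maximum of finitely many quadratic forms. Along an arc $a(t)$ it is Lipschitz, and its derivative is $2a'(t)^TB_+(a(t))a(t)$ almost everywhere, where $a'(t)\perp a(t)$. Two points of $\cK$ in the same orthant are joined by an arc in $\cK$. Consequently, for any non-random $b,c\in\cK$ with positive entries,
\begin{equation}
\label{eq:const}
\sum_\ell\{2\bar H_\ell(b)+\bar H_\ell(c)-3\bar H_\ell(u)\}=o_P(L\kappa).
\end{equation}

\medskip\noindent\emph{Step 4: a tail bound.} Changing the sign of the first coordinate shows that $\Pb(u^TBu>t/s)\ge\Pb(B_{11}>t)/2$. Hence $\Pb\{H(u)>t/s\}\ge1-e^{-q(t)/2}\ge q(t)/3$. Take $a=u$. If $Lq(t)\ge48$, then Chebyshev's inequality shows that, with probability at least $3/4$,
\[
V\ge\sum_\ell H_\ell(u)^2\ge Lq(t)t^2/(6s^2).
\]
Comparing this with \eqref{eq:V}, we find that for large $p$,
\begin{equation}
\label{eq:tail}
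q(t)\le C\max(1/L,\ L\kappa^2/t^2)\qquad(t>0).
\end{equation}

\medskip\noindent\emph{Step 5: $\kappa=O(\gamma)$.} Otherwise, pass to a subsequence on which $\kappa/\gamma\to\infty$, and put $x=\kappa L^{3/4}$. By \eqref{eq:tail} and $\kappa\ge L^{-4/3}$,
\[
\int_x^\infty q^2\le C(L^{-2}+\kappa L^{-1/4})=o(\kappa).
\]
Lemma~\ref{lem:group}(ii) therefore gives $\E\min(\Gamma,x)\ge\kappa/32-o(\kappa)$. The variance of $\sum\min(\Gamma_\ell,x)$ is at most $Lx\,\E\Omega=o(L^2\kappa^2)$. So $\sum\Gamma_\ell\ge L\kappa/33$ with high probability. By Lemma~\ref{lem:group}(iii), this contradicts \eqref{eq:const}.

\medskip\noindent\emph{Step 6: conclusion.} We now have $\kappa=O(L^{-4/3})$. Split the integral of $q$ at $x=L^{-2/3}$, using the Cauchy--Schwarz inequality below $x$ and \eqref{eq:tail} above it. This gives
\[
\E H(u)\le s\,\E T_1\le s\int_0^1q\le C\Bigl(\sqrt{\kappa x}+\frac1L+\frac{L\kappa^2}x\Bigr)=O(1/L),
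\]
which contradicts \eqref{eq:lift}.
\end{proof}

\subsection{The upper bounds}

In both proofs, $a$ is an arbitrary sequence of $s$-sparse unit vectors.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here constants may also depend on $d$. Put $k=\lceil\sqrt p\rceil$, $\omega=(\log p)^{1/3}$ and $q=M\pi k/p\sim\omega p^{-1/4}$. Positive scores have continuous distributions, and with high probability every group contains a draw from $Q_p$. So ties may be ignored.

Let $G_\ell$ be the $S$-block of the best draw from $Q_p$ in group $\ell$, or zero if there is none. Invariance under orthogonal maps that fix $a$ gives $\E G_\ell=\alpha I+\beta aa^T$, with $0\le\alpha\le d/(p-1)$. Each column of such a draw is a normalised Gaussian vector, and $\log M\asymp\log p$. The usual bounds for Gaussian maxima thus give
\[
\alpha+\beta\asymp\frac{\log p}p,\qquad(\E\|G_\ell\|^2)^{1/2}=O\Bigl(\frac{\log p}p\Bigr),\qquad\max_\ell\|G_\ell\|=O_P\Bigl(\frac{\log p}p\Bigr).
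\]
Hence $\zeta:=L\beta\asymp\omega^3p^{-1/4}$, and by Chebyshev's inequality,
\[
\sum G_\ell=L\alpha I+\zeta aa^T+o_P(\zeta).
\]

A \emph{hit} is a pair consisting of a draw from $Q_k$ and a coordinate of $S$ in its support. Let $A_\ell$ be the sum of the diagonal parts of the $S$-blocks of the draws from $Q_k$ in group $\ell$. Each coordinate of $S$ receives $q$ hits per group on average. Each hit contributes a $\mathrm{Beta}(d/2,(k-d)/2)$ variable, which has mean $d/k$ and second moment $O(k^{-2})$. So, with $\Lambda=Lqd/k\sim d\omega$,
\[
\sum A_\ell=\Lambda I+O_P(\sqrt{Lq}/k)=\Lambda I+o_P(\zeta).
\]

We now compare $B_\ell$ with $A_\ell+G_\ell$. Let $n_\ell$ be the number of hits in group $\ell$. If $n_\ell=0$, the two are equal. If $n_\ell=1$, then either $B_\ell=A_\ell$, or $B_\ell=G_\ell$ and $a^TA_\ell a\le\|G_\ell\|$. Put $D_\ell=A_\ell$ in this last case, and $D_\ell=0$ in all other cases. Then
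\[
\|B_\ell-(A_\ell+G_\ell-D_\ell)\|\le2\|G_\ell\|\mathbf 1_{\{n_\ell\ge1\}}+2(\tr A_\ell)\mathbf 1_{\{n_\ell\ge2\}} .
\]
Only $O_P(Lq)=o_P(L)$ groups contain a hit. So the first terms sum to $o_P(\zeta)$, and so do the $a^TD_\ell a$. Also $\E n_\ell(n_\ell-1)\le s^2(q^2+qk/p)=O(q^2)$. The second terms therefore have total expectation $O(Lq^2/k)=O(\omega^2p^{-1/4})=o(\zeta)$. With $D=\sum D_\ell\succeq0$, we obtain
\[
B_+=(\Lambda+L\alpha)I-D+\zeta aa^T+o_P(\zeta),\qquad a^TDa=o_P(\zeta).
\]

In particular, $\mu\ge a^TB_+a\to\infty$ in probability. Moreover,
\[
\E V\le L\,\E(\tr A_1+\|G_1\|)^2=O\{Lq/k^2+L(\log p)^2/p^2\}=o(\zeta).
\]
So Lemma~\ref{lem:reduce} applies, with $\|R\|=o_P(\zeta)$. Compare the Rayleigh quotients of $B_++R$ at $v=\hat a_S/\|\hat a_S\|$ and at $a$. Since $D\succeq0$, this gives $\zeta(v^Ta)^2\ge\zeta-o_P(\zeta)$. As $\|\hat a_{S^c}\|=o_P(1)$, we conclude that $\cR(a)\to0$.
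\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
Write $q=\eta^4$ and $\theta=\eta^5$. Constants do not depend on $\eta$. Since $\eta$ is fixed, a term that is $o(1)$ is eventually smaller than any given power of $\eta$.

\medskip\noindent\emph{Step 1: the construction exists.} Projection on a uniformly chosen $k$-dimensional subspace of $\mathcal C^\perp$ multiplies the squared length of a given vector of $\mathcal C^\perp$ by a factor within $(1\pm\varepsilon)k/(p-N)$, except with probability at most $2e^{-k\varepsilon^2/12}$, for $0<\varepsilon<1$ \citep[Lemma~2.2]{DG}. Apply this, with $\varepsilon=C\sqrt\theta$, to the projections of all $e_i\pm e_j$ on $\mathcal C^\perp$. Since $N=o(p)$ and the component of each $e_i$ in $\mathcal C$ is $o(1)$, a union bound and polarisation give \eqref{eq:JL}.

Each condition in \eqref{eq:h} excludes an interval of values of $\log_ph$ of length at most $2\delta$. There are at most $s^2$ such intervals, with total length at most $1/20$. An interval of length at least $1/\{20(s^2+1)\}$ therefore remains in $[1/10,1/5]$, and $h$ exists for large $p$.

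\medskip\noindent\emph{Step 2: selection in one group.} Put $\sigma=\|Za\|$ and $z=Za/\sigma$. By \eqref{eq:JL},
\begin{equation}
\label{eq:z}
\sigma^2\asymp k/p,\qquad z_i^Tz=a_i+O(\sqrt\theta),\qquad z_i^Tz_j=O(\sqrt\theta)\quad(i\ne j).
\end{equation}
A probe $\xi$ contributes $\sigma^2(\xi^Tz)^2$ to the score. An axis $x_i$ with $i\notin S$ contributes at most $C\eta^2\theta\sigma^2$.

The contribution of the padding is $O(p^{-1/5})$, because this bounds the squared length of the projection of $a$ on $\mathcal C$. Write the orthogonal projection on the padding in the basis $(c_j)$, and call its principal submatrix on the blocks meeting $S$ the \emph{pattern}. The pattern determines the padding score. Its entries lie in $\{0,\pm1/h\}$, so there are at most $3^{s^2}$ patterns.

Consider a possible pattern in which $j\ge1$ of these blocks are used, in $i$ distinct columns. Since $dh=o(N)$, its probability for a probe is
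\[
\{1+o(1)\}\,2^{i-j}(d-1)\cdots(d-i)\,(h/N)^j\asymp d^i(h/N)^j .
\]
Its probability for an axis is at most of this order. The zero pattern has probability $1-o(1)$. By \eqref{eq:h} and the inequalities of Markov and Chebyshev, with high probability every pattern that occurs in the group is carried by at least $p^{\delta/2}$ probes.

Probes are independent of their patterns, and are normalised $k$-dimensional Gaussian vectors. For small $\eta$, with high probability all these Gaussian vectors have squared norm in $[k/2,2k]$. The bounds for Gaussian maxima then show that, with high probability, the largest $(\xi^Tz)^2$ within each pattern that occurs lies in $[c\theta,C\theta]$, where $c>0$. For small $\eta$, this has two consequences. An axis outside $S$ does not maximise the score, and a selected probe has $(\xi^Tz)^2\asymp\theta$.

For $i\in S$, let $\pi_i$ be the probability that the selected first column is $x_i$. Then $\pi_i\le q$. Call $i$ \emph{small} if $|a_i|<p^{-1/20}$. If $i$ is not small, then $x_i$ has score at least $p^{-1/10}/3$. It is therefore selected whenever it is the only axis from $S$ in the group, and $\pi_i\ge q(1-sq/M)^{M-1}\ge q-sq^2$.

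Let $y_\ell$ be the selected first column in group $\ell$. The law of a selected probe is invariant under orthogonal maps of $\mathcal Z$ that fix $z$. Its second moment on the orthogonal complement of $z$ thus has norm at most $1/(k-1)=o(1)$. Hence
\begin{equation}
\label{eq:mean}
\E y_\ell y_\ell^T=\sum_{i\in S}\pi_ix_ix_i^T+\beta zz^T+o(1),\qquad\beta\asymp\theta .
\end{equation}

\medskip\noindent\emph{Step 3: the leading eigenvector of the mean.} Let $\Phi_0=(x_i)_{i\in S}$ and $\Phi=\Phi_0(\Phi_0^T\Phi_0)^{-1/2}$. From \eqref{eq:z} and $\max_i\|Ze_i\|=o(1)$, we get
\[
\|\Phi-\Phi_0\|=O(\eta^2\sqrt\theta),\qquad\Phi^Tz=\eta\{a+O(\eta^2)\},\qquad\Phi a=a+O(\eta).
\]
Let $D$ be diagonal, with entry $q-\pi_i\ge0$ if $i$ is small and zero otherwise. The matrix
\[
\Sigma=\Phi(qI-D)\Phi^T+\beta zz^T
\]
differs from \eqref{eq:mean} by $O(q^2+q\eta^2\sqrt\theta)=O(\eta^8)$. By interlacing, $\lambda_2(\Sigma)\le q$. The Rayleigh quotient at $\Phi a$ shows that $\lambda:=\lambda_1(\Sigma)\ge q+\beta\eta^2/2$. So $\Sigma$ has an eigengap of at least $c\eta^7$.

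Its leading eigenvector is proportional to
\[
v=\Phi\{(\lambda-q)I+D\}^{-1}\Phi^Tz+\lambda^{-1}(I-\Phi\Phi^T)z,
\]
and $1=\beta z^Tv\le\beta\{2\eta^2/(\lambda-q)+1/q\}$. As $\beta/q=O(\eta)$, it follows that $\lambda-q\le4\beta\eta^2$. The diagonal matrix $(\lambda-q)\{(\lambda-q)I+D\}^{-1}$ has diagonal entries in $(0,1]$, equal to one except at small coordinates. Therefore
\[
\frac{\lambda-q}\eta\,v=\Phi a+O(\eta^2)=a+O(\eta).
\]

\medskip\noindent\emph{Step 4: the padding and the simulation error.} Write $\hat\Pi=L^{-1}\sum y_\ell y_\ell^T+\Psi$, where $\Psi\succeq0$ comes from the padding and is supported on $\mathcal C$. In the basis $(c_j)$, the principal submatrix of $\Psi$ on the blocks meeting $S$ has norm at most $s/h$.

To bound the complementary submatrix, condition on all first columns and patterns, which determine the selection. With high probability, only probes and axes from $S$ are selected. Their paddings are conditionally independent, and invariant under signed permutations of the blocks that do not meet $S$. On those blocks, each padding projection thus has conditional mean at most $d/(N-s)=O(p^{-3/10})$ times the identity. By \eqref{eq:chernoff} with $x=4$, the complementary submatrix of $\Psi$ has norm at most $4/L$ with high probability. Since $\Psi\succeq0$, we then have $\|\Psi\|\le s/h+4/L\le q$.

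The compression $\Sigma'$ of $\Sigma$ to $\mathcal C^\perp$ differs from $\Sigma$ by $o(1)$. When $\|\Psi\|\le q$, the block diagonal matrix $\Sigma'+\Psi$ therefore has an eigengap of at least $c\eta^7$, and its leading eigenvector is $\pm a+O(\eta)$. Also,
\[
\E\Bigl\|L^{-1}\sum y_\ell y_\ell^T-\E y_1y_1^T\Bigr\|_{\mathrm F}\le L^{-1/2}=\eta^8,
\]
so $\E\|\hat\Pi-\Sigma'-\Psi\|=O(\eta^8)$. The Davis--Kahan theorem gives $\cR(a)\le C\eta+o(1)$.

Finally, with high probability, ties for the maximum occur only in groups that contain two axes from $S$. The expected proportion of such groups is $O(q^2)=O(\eta^8)$. Changing the selection in these groups changes $\hat\Pi$ in norm by at most their proportion. So the bound holds however ties are resolved.
\end{proof}

\subsection{Arbitrary distributions}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
The function $\phi(x)=(\E\max_m\|\bP_{1,m}^Tx\|^2)^{1/2}$ is a seminorm. Since $\|\hat\Pi\|\ge1/L$,
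\begin{equation}
\label{eq:phi}
\phi(a)^2=\E a^T\hat\Pi a\ge\frac{\E(\hat a^Ta)^2}L\ge\frac{1-\cR(a)}L\ge\frac1{2L}.
\end{equation}
Let $x$ be uniform on the unit sphere of $a^\perp$. For fixed $\bP$, the function $\|\bP^Tx\|$ is $1$-Lipschitz and has mean square at most $d/(p-1)$. Concentration on the sphere and a union bound give $\E\phi(x)^2\le\zeta^2:=C(d+\log M)/p$. Choose a unit vector $a'\perp a$ with $\phi(a')\le\zeta$, and put
\[
t=4\zeta/\phi(a),\qquad y=a'+ta,\qquad b=y/\|y\| .
\]
Then $\|y\|\ge1$ and $3\zeta\le\phi(y)\le5\zeta$.

The seminorm $\psi(x)=\{x^T\Pi^\infty(b)x\}^{1/2}$ satisfies $\psi\le\phi$ and $\psi(y)=\phi(y)$. Hence $t\psi(a)\ge\psi(y)-\psi(a')\ge2\zeta$. It follows that $\|\Pi^\infty(b)\|\ge\psi(a)^2\ge\phi(a)^2/4\ge1/(8L)$. Therefore
\[
(v^Tb)^2\le\psi(b)^2/\|\Pi^\infty(b)\|\le200L\zeta^2 .
\]
For the last assertion, apply \eqref{eq:phi} to $e_1,\ldots,e_p$, and use $\sum_i\phi(e_i)^2\le Md$.
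\end{proof}

\end{document}
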